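# A short proof of the consistency of a time–dependent density estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bott, Felber and Kohler showed that a density which varies continuously in time can be estimated consistently in $L_1$, in expectation and almost surely, by averaging kernel estimates from nearby time points. A short proof of this theorem is given under fewer assumptions. An inequality between real numbers replaces the approximation scheme of the original proof and leads to one finite sample bound, which yields both the consistency and the rate of convergence. Their oracle inequality for a data–driven bandwidth is also reproved, without Vapnik–Chervonenkis theory and with a smaller remainder.

*AMS classification:* Primary 62G07; secondary 62G20.

*Key words and phrases:* Bandwidth selection, consistency, kernel estimate, $L_1$–error, time–dependent density.

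## 1 Introduction

For each $t\in[0,1]$ let $f(\cdot,t)$ be a probability density on $\mathbb R$. At time points $t_1,\dots,t_N\in[0,1]$, which may depend on $N$, we observe

$$X_i^{(t_k)}\qquad(k=1,\dots,N,\ i=1,\dots,n_{k,N}).$$

Throughout, these random variables are independent for each fixed $N$, and $X_i^{(t_k)}$ has density $f(\cdot,t_k)$. Given a density $K$ and bandwidths $h_{k,N}>0$, the $k$–th sample yields the kernel estimate

$$f_N^{(t_k)}(x)=\frac1{n_{k,N}h_{k,N}}\sum_{i=1}^{n_{k,N}}K\left(\frac{x-X_i^{(t_k)}}{h_{k,N}}\right).$$

Bott, Felber and Kohler (2014) average these estimates over time. With a second kernel $H\ge0$ and a bandwidth $h_N>0$, their estimate of $f(\cdot,t)$ is

$$f_N(x,t)=\frac1{S_N(t)}\sum_{k=1}^NH\left(\frac{t-t_k}{h_N}\right)n_{k,N}h_{k,N}\,f_N^{(t_k)}(x),\tag{1}$$

where

$$S_N(t)=\sum_{k=1}^NH\left(\frac{t-t_k}{h_N}\right)n_{k,N}h_{k,N}.$$

Their main theorem says that $f_N(\cdot,t)$ is $L_1$–consistent, with no smoothness or tail condition in the variable $x$. To prove it, they choose a finite net in the family $\{f(\cdot,t)\}$ and approximate its members by continuously differentiable densities with compact support. They then apply the Cauchy–Schwarz inequality on the union of the supports and split the bias into four terms. Their rate of convergence is derived separately, through two auxiliary theorems.

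We show that none of these constructions is needed. By Scheffé's identity only the amount by which the estimate falls below the true density matters. Where the density is at most $\epsilon=S_N(t)^{-1/2}$, this deficit is bounded by the density itself. Elsewhere it is bounded by the bias, plus $\epsilon$, plus $1/\epsilon$ times the squared random error. Integration over the whole line gives an explicit bound, valid for every density. Consistency follows from it by dominated convergence, and the rate by inserting the Hölder conditions. For the choice of the bandwidth we observe that the relevant classes of sets have at most $N^2$ members, so that a union bound suffices.

The tools are classical. Applying dominated convergence to the deficit goes back to Scheffé (1947). For identically distributed data, $L_1$–consistency of kernel estimates for all densities was established by Devroye and Wagner (1979) and Devroye (1983). The familiar route through consistency at almost every $x$ is not directly available here, since continuity in time is assumed only in $L_1$. Our bias bound is the usual one for approximate identities (cf. Devroye and Györfi (1985)), and truncation at a level is a common device. The use of the deficit and the computation of the integrated variance also occur in Bott, Felber and Kohler (2014). Like them, we pass to almost sure convergence by the inequality of McDiarmid (1989), following Devroye (1991). The comparison argument for the bandwidth is due to Yatracos (1985) and Devroye and Lugosi (2001, Chapter 6). What this note adds is the route through inequality (8) below and the count of the sets. We know of no earlier proof of the three theorems other than the original one.

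We write $\|g\|=\int|g(x)|\,dx$ and $z_+=\max\{z,0\}$, and $|B|$ for the Lebesgue measure of $B$. Integrals without a domain extend over $\mathbb R$. The naive kernel is $\frac12\mathbb 1_{[-1,1]}$. The error of the estimate is denoted by

$$L_N(t)=\|f_N(\cdot,t)-f(\cdot,t)\|.$$

Section 2 states the results and Section 3 proves them.

## 2 Main results

### 2.1 Consistency

**Theorem 1** *Let $K$ be a density with $\int K^2(u)\,du<\infty$, and let $H$ be nonnegative and bounded with compact support. Fix $t\in[0,1]$ and suppose that*

$$h_N\to0,\qquad\max_{1\le k\le N}h_{k,N}\to0,\qquad S_N(t)\to\infty\qquad(N\to\infty)\tag{2}$$

*and*

$$\|f(\cdot,s)-f(\cdot,t)\|\to0\qquad(s\to t).\tag{3}$$

*Then $\mathbf E L_N(t)\to0$. If moreover*

$$\sum_{N}\exp\left(-\frac{\delta^2}2\cdot\frac{S_N(t)^2}{\sum_{k=1}^NH^2\left(\frac{t-t_k}{h_N}\right)n_{k,N}h_{k,N}^2}\right)<\infty\qquad\text{for every }\delta>0,\tag{4}$$

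*then $L_N(t)\to0$ almost surely.*

Here the finitely many $N$ with $S_N(t)=0$ are disregarded.

**Remark 1.** Applied at each $t\in[0,1]$, this gives both assertions of Theorem 1 of Bott, Felber and Kohler (2014). Conditions (2), (3) and (4) follow from their conditions (6), (8), (9), (11) and (12). We do not use their further assumptions that $K$ is symmetric, that $K$ has a finite first moment, that $H$ is bounded away from zero near the origin, and that $\min_k|t-t_k|/h_N\to0$.

### 2.2 Rate of convergence

The next result contains their Theorem 2.

**Theorem 2** *Let $r,p\in(0,1]$, let $K$ be a density with $\int K^2(u)\,du<\infty$ and $\int|u|^rK(u)\,du<\infty$, and let $H$ be the naive kernel. Let $t_k=k/N$, $n_{k,N}=n_N$ and $h_{k,N}=\tilde h_N$ for all $k$, and let $h_N\ge1/N$. Suppose that all $f(\cdot,t)$ vanish outside one compact set $B$ and that*

$$|f(x,t)-f(y,t)|\le C|x-y|^r,\qquad|f(x,s)-f(x,t)|\le C|s-t|^p$$

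*for all $x,y\in\mathbb R$ and $s,t\in[0,1]$. Then, uniformly in $t\in[0,1]$,*

$$\mathbf EL_N(t)=O\left(\frac1{\sqrt{Nh_Nn_N\tilde h_N}}+\tilde h_N^r+h_N^p\right).\tag{5}$$

*In particular, put $D=(2r+1)p+r$. If $h_N$ and $\tilde h_N$ are constant multiples of $(Nn_N)^{-r/D}$ and $(Nn_N)^{-p/D}$, respectively, then $\mathbf EL_N(t)=O\big((Nn_N)^{-pr/D}\big)$.*

### 2.3 Data–dependent choice of the bandwidth

Let $H$ be the naive kernel and $K$ any density. Fix integers $1\le m_{k,N}\le n_{k,N}/2$ and put $m=\min_km_{k,N}$. The first $m_{k,N}$ observations at time $t_k$ serve as learning data, and $\nu_k$ denotes the empirical measure of the remaining ones. The bandwidths $h_{k,N}$ may now depend on the learning data, but not on the remaining data. (The original proof needs this restriction too, where it applies the Vapnik–Chervonenkis inequality.)

Let $\tilde f_{h,k}$ be the estimate (1) at time $t_k$, computed from the learning data with $h_N=h$. Set

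$$\mathcal A_k=\Big\{\{x:\tilde f_{h,k}(x)>\tilde f_{h',k}(x)\}\ :\ h,h'>0\Big\},\qquad
\Delta_h=\max_{k}\sup_{A\in\mathcal A_k}\left|\int_A\tilde f_{h,k}(x)\,dx-\nu_k(A)\right|,$$

and let $\hat h$ be a measurable choice with $\Delta_{\hat h}\le\inf_{h>0}\Delta_h+1/N$.

**Theorem 3** *The maximal error $R(h)=\max_k\|\tilde f_{h,k}-f(\cdot,t_k)\|$ satisfies*

$$\mathbf ER(\hat h)\le3\,\mathbf E\inf_{h>0}R(h)+\sqrt{\frac{8\log(2eN^3)}m}+\frac2N.$$

**Remark 2.** This implies Theorem 3 of Bott, Felber and Kohler (2014), in which $K$ is the naive kernel and the last two terms are replaced by

$$32\sqrt{\frac{\log\big(2^{20}N^{17}\max_km_{k,N}^{16}\big)}m}+\frac7N.$$

## 3 Proofs

We use three standard facts. First, the difference of two densities $g_1,g_2$ has integral zero, which gives Scheffé's identity

$$\|g_1-g_2\|=2\int(g_1(x)-g_2(x))_+\,dx=2\sup_{A\text{ Borel}}\left|\int_A(g_1(x)-g_2(x))\,dx\right|.\tag{6}$$

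Second, translation is continuous in $L_1$, i.e., $\|g(\cdot-v)-g\|\to0$ as $v\to0$ for every integrable $g$.

Third, let $Z$ be a measurable function of finitely many independent random variables which changes by at most $c_j$ when only its $j$–th argument is changed. Then, by McDiarmid (1989),

$$\mathbf P(Z-\mathbf EZ\ge\delta)\le\exp\left(-\frac{2\delta^2}{\sum_jc_j^2}\right)\qquad(\delta>0).\tag{7}$$

### 3.1 Proof of Theorem 1

Abbreviate $g=f(\cdot,t)$, $H_k=H((t-t_k)/h_N)$, $S=S_N(t)>0$ and $\bar f(x)=\mathbf Ef_N(x,t)$. The estimate (1) is a convex combination of the densities $f_N^{(t_k)}$ with $H_k>0$, so $f_N(\cdot,t)$ and $\bar f$ are densities.

For $a,b,c\ge0$ and $\epsilon>0$ we have

$$(a-b)_+\le\min\{a,\epsilon\}+\frac{(b-c)^2}\epsilon+(a-c)_+.\tag{8}$$

Indeed, if $a\le\epsilon$, the left side is at most $a=\min\{a,\epsilon\}$. If $a>\epsilon$, use $(a-b)_+\le|b-c|+(a-c)_+$ and $|b-c|\le\epsilon+(b-c)^2/\epsilon$.

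Take $a=g(x)$, $b=f_N(x,t)$, $c=\bar f(x)$ and $\epsilon=S^{-1/2}$. Integrating, taking expectations and using (6), we get

$$\mathbf EL_N(t)\le2\int\min\{g(x),S^{-1/2}\}\,dx+2\sqrt S\int\mathbf{Var}\,f_N(x,t)\,dx+\|\bar f-g\|.$$

Put $\kappa=\sup H\cdot\int K^2(u)\,du$. By independence and Fubini's theorem,

$$\begin{aligned}
\int\mathbf{Var}\,f_N(x,t)\,dx&\le\frac1{S^2}\sum_{k=1}^NH_k^2\,n_{k,N}\,\mathbf E\int K^2\left(\frac{x-X_1^{(t_k)}}{h_{k,N}}\right)dx\\
&=\frac{\int K^2(u)\,du}{S^2}\sum_{k=1}^NH_k^2\,n_{k,N}h_{k,N}\le\frac\kappa S.
\end{aligned}$$

Put $\omega(h)=\int K(u)\,\|g(\cdot-hu)-g\|\,du$. Since $\mathbf Ef_N^{(t_k)}(x)=\int K(u)f(x-h_{k,N}u,t_k)\,du$ and the norm is translation invariant,

$$\|\mathbf Ef_N^{(t_k)}-g\|\le\int K(u)\,\|f(\cdot-h_{k,N}u,t_k)-g\|\,du\le\|f(\cdot,t_k)-g\|+\omega(h_{k,N}).$$

By convexity, $\|\bar f-g\|$ is at most the largest of these bounds over the $k$ with $H_k>0$. Hence

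$$\mathbf EL_N(t)\le2\int\min\{g(x),S^{-1/2}\}\,dx+\frac{2\kappa}{\sqrt S}+\max_{k:\,H_k>0}\Big(\|f(\cdot,t_k)-g\|+\omega(h_{k,N})\Big).\tag{9}$$

Conditions (2)–(4) have not been used so far.

Now let $N\to\infty$. As $S\to\infty$, the first two terms in (9) tend to zero, the first by dominated convergence with majorant $g$. Continuity of translation and dominated convergence with majorant $2K$ give $\omega(h)\to0$ as $h\to0$. If $H$ vanishes outside $[-M,M]$, then $H_k>0$ forces $|t_k-t|\le Mh_N$. So the third term tends to zero by (2) and (3), and $\mathbf EL_N(t)\to0$.

Finally, each observation at time $t_k$ contributes to (1) a summand of norm $H_kh_{k,N}/S$. Changing this observation therefore changes $L_N(t)$ by at most $2H_kh_{k,N}/S$. By (7), the probability $\mathbf P(L_N(t)-\mathbf EL_N(t)\ge\delta)$ is at most the $N$–th term of the series (4). If (4) holds, the Borel–Cantelli lemma gives $\limsup_NL_N(t)\le\delta$ almost surely for every $\delta>0$. □

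### 3.2 Proof of Theorem 2

For $h_N>1$ the bound (5) is trivial, because $L_N(t)\le2$. Let $1/N\le h_N\le1$. The set $[t-h_N,t+h_N]\cap(0,1]$ contains a half–open interval of length $h_N$, and hence at least $\lfloor Nh_N\rfloor\ge Nh_N/2$ of the points $k/N$. Thus $S\ge Nh_Nn_N\tilde h_N/4$.

We insert the assumptions into (9). The integral there is at most $|B|S^{-1/2}$. For $H_k>0$ we have $\|f(\cdot,t_k)-g\|\le C|B|h_N^p$. The function $g(\cdot-v)-g$ vanishes outside $B\cup(B+v)$, so its norm is at most $2C|B||v|^r$. Therefore

$$\mathbf EL_N(t)\le\frac{4(|B|+\kappa)}{\sqrt{Nh_Nn_N\tilde h_N}}+C|B|\,h_N^p+2C|B|\,\tilde h_N^r\int|u|^rK(u)\,du,$$

which proves (5). For the stated bandwidths each of the three terms is a constant multiple of $(Nn_N)^{-pr/D}$, since $D-r-p=2pr$. □

### 3.3 Proof of Theorem 3

Let

$$\Delta=\max_k\sup_{A\in\mathcal A_k}\left|\int_Af(x,t_k)\,dx-\nu_k(A)\right|$$

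and let $h>0$. By (6) we have $\Delta_h\le R(h)/2+\Delta$. The set $A=\{\tilde f_{\hat h,k}>\tilde f_{h,k}\}$ belongs to $\mathcal A_k$, so (6) also gives

$$\|\tilde f_{\hat h,k}-\tilde f_{h,k}\|=2\int_A\big(\tilde f_{\hat h,k}(x)-\tilde f_{h,k}(x)\big)\,dx\le2\Delta_{\hat h}+2\Delta_h\le4\Delta_h+\frac2N\le2R(h)+4\Delta+\frac2N.$$

As $k$ and $h$ were arbitrary, the triangle inequality yields

$$R(\hat h)\le3\inf_{h>0}R(h)+4\Delta+\frac2N.\tag{10}$$

Since $H$ is the naive kernel, $\tilde f_{h,k}$ depends on $h$ only through $\{j:|t_j-t_k|\le h\}$. For fixed $k$ these are nested nonempty subsets of $\{1,\dots,N\}$, so there are at most $N$ of them. Consequently $\mathcal A_k$ has at most $N^2$ members.

Conditionally on the learning data these members are fixed, and each $\nu_k(A)$ is an average of at least $m$ independent indicators with mean $\int_Af(x,t_k)\,dx$. Applying (7) to $\pm\nu_k(A)$ and summing over the at most $N^3$ pairs $(k,A)$, we get $\mathbf P(\Delta^2>v)\le2N^3e^{-2mv}$ for $v>0$. Hence

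$$(\mathbf E\Delta)^2\le\mathbf E\Delta^2\le\int_0^\infty\min\{1,2N^3e^{-2mv}\}\,dv=\frac{\log(2eN^3)}{2m}.$$

Taking expectations in (10) finishes the proof. □
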